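\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\vspace{5pt}\noindent\textbf{#1}}

\title{With Any Encoder, Shifting Only Goes So Far:\\ A Sharp High-Precision Limit for Shift-and-Add Dot Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Formats with shared microexponents (MX) are built around a dot product unit that multiplies narrow integers, shifts each product, and adds. This paper determines the fidelity per mantissa bit that such a unit can deliver at high precision when each operand may be encoded arbitrarily. Suppose the unit has $\lambda$ multipliers of width $m$ per input element and accumulates exactly. Let $P$ be the piecewise linear function with $P(s(s+1)/2)=s$ for $s=0,1,2,\dots$. On independent Gaussian inputs of any length, no encoders give more than $(m+3)P(\lambda)+\rho+\frac12\log_2(\lambda+1)+4$ accurate bits, where $\rho$ is the entropy of the scale metadata per element. For rational $\lambda\ge1$, explicit blockwise encoders with bounded $\rho$ give $(m-3)P(\lambda)-O_\lambda(1)$ bits. Thus, to leading order in $m$ with $\lambda$ and $\rho$ fixed, schoolbook slicing is optimal at $1,3,6,10,\dots$ multipliers per element and can be improved in between. For example, two multipliers give $1.5m$ bits. For $1\le\lambda\le3$ we also determine the leading-order value of each bit of shift range.
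\end{abstract}

\section{Introduction}
Narrow data formats are designed together with the hardware that multiplies them. Rouhani et al.~\cite{mx} search a large family of Block Data Representations (BDR) for the best trade-off between quantization signal-to-noise ratio (QSNR) and hardware cost. They arrive at the MX formats, whose scaling factors are all powers of two. The dot product unit then needs only narrow multipliers, shifters, and an adder. Their fidelity guarantee grows by $6.02$\,dB per mantissa bit.

Every format in that search rounds one input element to one multiplier operand, but the hardware does not require this. An encoder could rotate its vector, split elements across multipliers, or pack parts of several elements into one. To know how far MX can be improved, we need a limit that covers all such encoders. Three resources enter:
\begin{itemize}
\item Width, the number $m$ of mantissa bits in a multiplier operand.
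\item Lanes, the number $\lambda$ of multipliers per input element.
\item Shifts, measured by their range and by the metadata that selects them.
\end{itemize}

Counting bits shows that the result has at most about $\lambda m$ accurate bits. Schoolbook slicing, as in the Ozaki scheme~\cite{ozaki1,ootomo}, obtains about $sm$ bits from $s(s+1)/2$ lanes. Modular methods need only linearly many lanes~\cite{ozaki2}, but they process the products further. Could a sufficiently clever encoder obtain the same saving from an unchanged shift-and-add unit?

We show that it cannot, to leading order in $m$ with the lane count and metadata rate fixed. Stack the partial-product bits of all lanes in columns according to their binary weight. For any encoders, this stack must dominate the stack of a truncated schoolbook multiplier \emph{in every column}, up to lower-order terms. The resulting limit is $mP(\lambda)$ bits, where $P(\lambda)\sim\sqrt{2\lambda}$. It holds for mean-square error on Gaussian inputs, and its constants do not depend on the vector length.

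We then attain the limit at every rational $\lambda\ge1$. The construction packs the discarded low-order bits of several elements into one spare lane and cancels the cross terms through the other lanes. Finally, we apply the limit to the area--memory frontier of~\cite{mx}, counting area in partial-product bits.

\section{Dot Product Overview}\label{sec:model}
All logarithms are to base two, and $t_+=\max(t,0)$.

\head{Shift-and-Add Schemes.}
A scheme for vectors in $\mathbb{R}^n$ has $N=\lambda n$ lanes and two measurable encoders. The first maps $x$ to integer mantissas $a_i(x)$, integer exponents $z_i(x)$, and one real scale $\gamma(x)>0$. The second maps $y$ to $b_i(y)$, $z_i'(y)$, and $\gamma'(y)$. Lane $i$ has integer widths $m_i,m_i'\ge1$, meaning that $|a_i|<2^{m_i}$ and $|b_i|<2^{m_i'}$. The output is
\begin{equation}\label{eq:model}
D(x,y)=\gamma(x)\gamma'(y)\sum_{i=1}^N 2^{z_i(x)+z_i'(y)}a_i(x)b_i(y).
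\end{equation}
The scheme has \emph{width $m$} if all $m_i=m_i'=m$. The encoders may be different, nonlinear, and arbitrarily expensive, and each sees its whole vector.

Equation~\eqref{eq:model} is the pipeline of~\cite[Fig.~6]{mx} with exact accumulation and an optional real scale per vector. It covers INT, scalar and block floating-point, MX, and any number of levels of power-of-two scaling. Each product enters the sum once. The model excludes integer or floating-point sub-scales applied after multiplication, as well as modular reduction of the products.

\head{Precision.}
Let $x,y$ be independent standard Gaussian vectors. A scheme has \emph{precision $p$} if
\begin{equation}\label{eq:precision}
\E\big(D(x,y)-\ip{x}{y}\big)^2\le 4^{-p}\,n .
\end{equation}
Since $\E\ip{x}{y}^2=n$, this is a QSNR of $6.02p$\,dB at the output. We measure fidelity there because a general encoder need not represent an approximation to its own input. Our limits extend, at a loss of one bit, to an accumulator whose own rounding error also has mean square at most $4^{-p}n$.

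\head{Metadata.}
The metadata rate is
\[
\rho=\big(H(\gamma,z)+H(\gamma',z')\big)/n,
\]
where $H$ is Shannon entropy under the Gaussian input, assumed finite. Fixed scales give $\rho=0$. MX stores one scale bit per lane for each operand, so it has $\rho\le2\lambda$. We write
\begin{equation}\label{eq:q}
q=p-\rho-\tfrac12\log(\lambda+1)-4 .
\end{equation}

\head{Column Heights.}
An $m\times m'$ array multiplier has $\min(k,m,m',m+m'-k)_+$ partial-product bits in its $k$th column. We use a padded version of this trapezoid, which exceeds it by at most $6$:
\begin{equation}\label{eq:height}
\begin{split}
h_i(k)=\min\big\{&k_+,\ m_i+1,\ m_i'+1,\\
&\log\big(1+0.54\cdot2^{m_i+m_i'+6-k}\big)\big\}.
\end{split}
\end{equation}

\section{Design Space Limits}
\subsection{Numerical Fidelity}
Define
\begin{equation}\label{eq:P}
P(\lambda)=\min_{s=1,2,\dots}\Big(\frac{\lambda}{s}+\frac{s-1}{2}\Big).
\end{equation}
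Comparing consecutive terms shows that, for integers $s\ge0$ and $0\le\kappa\le1$,
\begin{equation}\label{eq:Ppieces}
P\big(\tfrac12 s(s+1)+\kappa(s+1)\big)=s+\kappa .
\end{equation}

\begin{theorem}\label{thm:limit}
Every scheme of precision $p$ has the following properties, with $q$ as in~\eqref{eq:q}.

(a) There are inputs $x,y$ and an integer $k_0$ such that, with $k_i=k_0-z_i(x)-z_i'(y)$,
\begin{equation}\label{eq:columns}
\sum_{i=1}^N h_i(k_i+j)\ \ge\ n(q-j),\qquad j=0,1,2,\dots
\end{equation}

(b) If the scheme has width $m$, then
\[
p\le(m+3)P(\lambda)+\rho+\tfrac12\log(\lambda+1)+4 .
\]

(c) For arbitrary widths,
\[
\sum_{i=1}^N(m_i+3)(m_i'+3)\ge \tfrac12\,n\,(q_+)^2 .
\]
\end{theorem}

The right side of~\eqref{eq:columns} is the height of column $j$ in $n$ schoolbook multipliers truncated to their leading $q$ columns. Part (b) follows by adding columns spaced $m+3$ apart, and part (c) by adding all columns. Section~\ref{sec:p1} contains the proof. The next theorem, proved in Section~\ref{sec:p2}, matches part (b).

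\begin{theorem}\label{thm:construct}
Let $m\ge5$ and $\lambda\ge1$, and let $n_0$ be a positive integer such that $n_0P(\lambda)$ is an integer. There is an explicit scheme on $\mathbb{R}^{n_0}$ with $\lambda n_0$ lanes of width $m$ such that, for all $x,y$,
\begin{equation}\label{eq:pointwise}
|D-\ip{x}{y}|\le48\lambda n_0\,2^{-(m-3)P(\lambda)}\|x\|_\infty\|y\|_\infty .
\end{equation}
It has $\gamma=\gamma'=1$, and its exponents are fixed offsets from one shared exponent per operand. Applied blockwise at any length divisible by $n_0$, it has precision
\begin{equation}\label{eq:achieved}
p=(m-3)P(\lambda)-\log\big(48\lambda n_0^{3/2}\big),
\end{equation}
with $\rho$ bounded in terms of $n_0$ alone.
\end{theorem}

Fix a rational $\lambda\ge1$, a suitable $n_0$, and a sufficiently large constant budget for $\rho$. The best precision is then $mP(\lambda)+O(1)$, uniformly in $m$ and in the number of blocks. Table~\ref{tab:slopes} lists the resulting slopes.

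\begin{table}[ht]
\centering
\caption{Output QSNR per mantissa bit, in dB, as $m\to\infty$.}
\label{tab:slopes}
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
Lanes $\lambda$ & 1 & 2 & 3 & 4 & 5 & 6\\ \hline
Slicing & 6.02 & 6.02 & 12.04 & 12.04 & 12.04 & 18.06\\ \hline
Optimum & 6.02 & 9.03 & 12.04 & 14.05 & 16.05 & 18.06\\ \hline
\end{tabular}
\end{table}

\subsection{Shift Range}
A scheme has \emph{shift range} $S$, an integer, if for every input pair the numbers $z_i(x)+z_i'(y)$ lie in an interval of length $S$. A single MX block has $S=2$. Put
\[
F(m)=\min\Big\{\frac{2\lambda m+(\lambda-1)S}{\lambda+1},\ \frac{(\lambda+1)m}{2}\Big\}.
\]

\begin{theorem}\label{thm:range}
Let $1\le\lambda\le3$. Every scheme of width $m$, shift range $S$, and precision $p$ satisfies
\[
p\le F(m+3)+\rho+8 .
\]
If $m\ge5$ and $n(\lambda-1)/2$ is an integer, some scheme of width $m$ and shift range $S$ has precision $F(m-3)-\log(48\lambda n^{3/2})$. Its only metadata is one shared exponent per operand.
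\end{theorem}

To leading order, each bit of shift range is therefore worth $6.02(\lambda-1)/(\lambda+1)$\,dB until $S=(\lambda-1)m/2$, and nothing afterwards. Two lanes per element give $4m/3$ bits without shifts, and $3m/2$ bits with shift range $m/2$.

\subsection{Pareto Frontier}
The cost in~\cite{mx} is a product of area and memory. We approximate area by the number of partial-product bits per element. Consider the limit in which $p$ and all widths grow while $\lambda$ and $\rho$ stay bounded. An MX format with $m=p+O(1)$ has area $(1+o(1))p^2$ and memory $(1+o(1))p$.

\head{Arbitrary Widths.}
By Theorem~\ref{thm:limit}(c), every scheme has area at least $(\frac12-o(1))p^2$. Every scheme also stores at least $p$ bits per element of each operand. Indeed, $\hat x=\E_y[yD(x,y)]$ depends only on the encoding of $x$, and Bessel's inequality gives $\E\|\hat x-x\|^2\le4^{-p}n$. The Gaussian rate--distortion bound then requires $np$ bits. Hence the area--memory product of MX can be improved by at most a factor of two, to leading order.

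\head{Uniform Width.}
Now suppose that all lanes have width $m$ and that operands are stored as the lanes receive them. The product is $\lambda^2m^3$ to leading order. By Theorem~\ref{thm:limit}(b), this is at least $(1-o(1))\,p^3\lambda^2/P(\lambda)^3$.

We have $P(\lambda)\le\lambda^{2/3}$. At the breakpoints this follows from $4s\le(s+1)^2$, and between them it follows from strict concavity of $\lambda^{2/3}$. For $\lambda>0$, equality holds only at $\lambda=1$. In this class, the MX choice of one lane per element is the unique leading-order optimum among fixed lane ratios, whatever the encoders.

\section{Compute Flow}
The encoder of Theorem~\ref{thm:construct} first forms as many complete levels of schoolbook slices as the lane budget allows. Rounding the last level would discard a short tail from each operand. The spare lanes recover those tails.

\head{Packing Tails.}
Consider a decimal example with two-digit lanes, $X=(37.4,\,81.9)$, and $Y=(56,\,23)$. The first encoder packs the tails $4$ and $9$ into $c=94$. The second forms $c'=58\approx56+23/10$. Shifted by one digit, this spare lane contributes
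\[
94\cdot58/10\approx9.4\cdot56+0.94\cdot23 .
\]

\head{Cancelling Cross Terms.}
This contribution contains the wanted terms $0.4\cdot56$ and $0.9\cdot23$. It also contains the much larger term $9\cdot56$. The first encoder knows the coefficient $9$ without knowing $Y$, so it sends $(28,81)$ in place of $(37,81)$ to the main lanes. The output is $3976.2$, against the exact value $3978.1$. Plain rounding gives $3958$. A second group of spare lanes treats the tails of the other operand in the same way.

\head{Mapping to MX.}
If $n_0$ and $n_0P(\lambda)$ are multiples of $16$, the lanes fall into groups of $16$ with a common exponent. Each group is an MX block with zero microexponents. The datapath is unchanged, provided its exponent field and accumulator are wide enough.

\section{Related Work}
Prior work either analyzes a given rounding rule, allows an unrestricted decoder, or constructs particular multiplication schemes.

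Error bounds for block formats with prescribed rounding appear in~\cite{mx,solo}. Sao et al.~\cite{sao} give a lower bound for dithered scalar quantization after a linear change of basis. Ordentlich and Polyanskiy~\cite{op} determine the rate--distortion limit for Gaussian matrix products with arbitrary encoders and decoders. That limit grows linearly with the number of stored bits. Theorem~\ref{thm:limit} keeps arbitrary encoders, fixes the decoder to be~\eqref{eq:model}, and lowers the coefficient of $m$ from $\lambda$ to $P(\lambda)$.

The closest construction is the Ozaki scheme~\cite{ozaki1,ootomo}. It already gives the leading term of Theorem~\ref{thm:construct} at triangular $\lambda$, and identity~\eqref{eq:split} below is its splitting. Truncated multiplier design covers the same triangle of partial products with rectangular tiles~\cite{tiling}. The area $p^2/2$ is familiar there, where the multiplier inputs are bit fields of the operands. We know of no earlier matching bound for arbitrary encodings. Modular schemes~\cite{ozaki2,mazumder} and schemes with general integer weights~\cite{awe} use fewer products by leaving the model~\eqref{eq:model}. Hayashi et al.~\cite{awe} note that power-of-two scale fields cannot hold general weights. Theorem~\ref{thm:limit} quantifies what this restriction costs.

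Our limit uses the factorization norm and discrepancy method from communication complexity~\cite{ls}. Placing several small numbers in one multiplier operand is Kronecker substitution; see~\cite{dfs}. Saving a product by tolerating a small cross term is the idea behind approximate bilinear algorithms~\cite{blr}. The contributions here are the column inequality~\eqref{eq:columns} and a packing that attains the resulting limit using shifts alone.

\section{Conclusion}
With a fixed lane ratio and metadata rate, a shift-and-add unit delivers at most $6.02P(\lambda)$\,dB per mantissa bit as the width grows. Explicit encoders attain this slope at every rational $\lambda\ge1$.

These are high-precision results. At the widths of MX4 through MX9, the additive terms are as large as the leading term. The bounds do not exclude gains of several decibels at those widths, and we have not evaluated the construction on models or in silicon. The regime in which $m$ is fixed and $\rho$ grows with $\lambda$ also remains open.

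\section{Proof of Theorem~\ref{thm:limit}}\label{sec:p1}
We compare $e^{\ii\omega\ip{x}{y}}$ with $e^{\ii\omega D(x,y)}$, using one frequency $\omega$ for each column. The first kernel is expensive to factor, and the second is a product over lanes.

\head{Factorization Cost.}
A kernel $G$ on $A\times B$ has \emph{cost} at most $h$ if $G(x,y)=\sum_t f_t(x)g_t(y)$ for countably many measurable complex functions satisfying
\[
\sum_t|f_t(x)|^2\le1,\qquad\sum_t|g_t(y)|^2\le2^h .
\]
By rescaling, this definition is symmetric in $x$ and $y$. A function of $y$ alone with modulus one has cost $0$. We use three further facts.
\begin{enumerate}
\item The cost of a pointwise product is at most the sum of the costs. To see this, multiply the expansions.
\item If $A$ splits into $R$ parts, each giving cost at most $h$, then the cost is at most $h+\log R$. To see this, extend each $f_t$ by zero and concatenate the expansions.
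\item For real vectors $u(x),v(y)$, the kernel
\[
\exp\big(-\ii\ip{u}{v}-\|u\|^2/2-\|v\|^2/2\big)
\]
has cost at most $0$. This follows from the multi-index series $e^{-\ii\ip{u}{v}}=\sum_\alpha(-\ii)^{|\alpha|}u^\alpha v^\alpha/\alpha!$ and $\sum_\alpha u^{2\alpha}/\alpha!=e^{\|u\|^2}$. In particular, if $\|u\|^2,\|v\|^2\le w$, then $e^{-\ii\ip{u}{v}}$ has cost at most $2w\log e$.
\end{enumerate}

\begin{lemma}\label{lem:disc}
If $G$ has cost at most $h$ on $A\times B$, then for every $\omega>0$,
\[
\big|\E\big[1_A(x)1_B(y)e^{\ii\omega\ip{x}{y}}G\big]\big|^2\le2^h\omega^{-n}\Pr(A)\Pr(B).
\]
\end{lemma}
\begin{IEEEproof}
The Gaussian density $\varphi$ is at most $(2\pi)^{-n/2}$. Plancherel's theorem therefore gives
\begin{align*}
\big|\E f(x)g(y)e^{\ii\omega\ip{x}{y}}\big|
&\le(2\pi/\omega)^{n/2}\|f\varphi\|_2\|g\varphi\|_2\\
&\le\omega^{-n/2}\big(\E|f|^2\,\E|g|^2\big)^{1/2}.
\end{align*}
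Apply this to $1_Af_t$ and $1_Bg_t$, and sum over $t$ by Cauchy--Schwarz.
\end{IEEEproof}

\begin{lemma}\label{lem:lane}
For every integer $k$, the kernel $\exp(-2\pi\ii\,a_i(x)b_i(y)/2^k)$ has cost at most $h_i(k)$.
\end{lemma}
\begin{IEEEproof}
Drop the index $i$. For $k\le0$ the kernel equals $1$. For $k>0$, split by the residue of $a$ modulo $2^k$. On each part the kernel depends only on $y$, so the cost is at most $k$. Splitting by the value of $a$ gives $m+1$, and symmetry gives $m'+1$.

For the last bound, put $t=4\pi\,2^{m+m'-k}$, $\alpha=a/2^m$, and $\beta=b/2^{m'}$. The kernel is $e^{-\ii t\alpha\beta/2}$. Split the range $[-1,1]$ of $\alpha$ into $R=\lceil t\rceil$ equal intervals. On an interval with center $\alpha_0$, the kernel is $e^{-\ii t\alpha_0\beta/2}e^{-\ii uv}$, where
\[
u=\sqrt{tR/2}\,(\alpha-\alpha_0),\qquad v=\sqrt{t/(2R)}\,\beta .
\]
Both $u^2$ and $v^2$ are at most $t/(2R)$. The total cost is thus at most $\log(Re^{t/R})$.

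If $R=1$, convexity gives $e^t\le1+et$. If $R\ge2$, put $\delta=R-t\in[0,1)$. Then
\[
Re^{1-\delta/R}\le e\big(R-\delta+\delta^2/(2R)\big)\le et+1 .
\]
Finally, $4\pi e<0.54\cdot2^6$.
\end{IEEEproof}

\head{Part (a).}
The error $\ip{x}{y}-D(x,y)$ is a square-integrable kernel of rank at most $N+n$. Its singular value decomposition writes it, almost everywhere, as $\ip{u(x)}{v(y)}$, where $\E\|u\|^2=\E\|v\|^2$ is the sum of the singular values. By Cauchy--Schwarz and~\eqref{eq:precision}, that sum is at most $n2^{-p}\sqrt{\lambda+1}$.

Set $\omega_0=2^{p-1}/\sqrt{\lambda+1}$. Partition the inputs $x$ by their metadata $(\gamma,z)$. To each class $A$ of positive probability assign
\[
\Phi(A)=-\log\Pr(A)+\omega_0(\log e)\,\E\big[\|u\|^2\mid A\big].
\]
The mean of $\Phi$ is at most $H(\gamma,z)+\frac n2\log e$. Define $\Phi'(B)$ in the same way for $y$. We can then fix classes $A,B$ with
\begin{equation}\label{eq:penalty}
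\Phi(A)+\Phi'(B)\le n(\rho+\log e).
\end{equation}

All scales are constant on $A\times B$. Choose the integer $k_0$ for which $2\pi2^{-k_0}/(\gamma\gamma')$ lies in $(\omega_0/2,\omega_0]$, and let $k_i=k_0-z_i-z_i'$. Given $j\ge0$, take $\omega=2\pi2^{-k_0-j}/(\gamma\gamma')$. On $A\times B$,
\[
e^{-\ii\omega D}=\prod_i\exp\big(-2\pi\ii\,a_ib_i/2^{k_i+j}\big).
\]
By Lemma~\ref{lem:lane} and facts 1 and 3, the kernel
\[
G=e^{-\ii\omega D}\exp\big(-\ii\omega\ip{u}{v}-\tfrac\omega2\|u\|^2-\tfrac\omega2\|v\|^2\big)
\]
has cost at most $h=\sum_ih_i(k_i+j)$.

The phases cancel in $e^{\ii\omega\ip{x}{y}}G$, leaving the positive function $\exp(-\frac\omega2\|u\|^2-\frac\omega2\|v\|^2)$. By Jensen's inequality and $\omega\le\omega_0$, the left side of Lemma~\ref{lem:disc} is at least
\[
\Pr(A)\Pr(B)\,2^{-\Phi(A)-\Phi'(B)} .
\]
That lemma and~\eqref{eq:penalty} now give $h\ge n(\log\omega-\rho-\log e)$. Since $\log\omega>p-2-j-\frac12\log(\lambda+1)$ and $2+\log e<4$, we obtain~\eqref{eq:columns}.

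\head{Part (b).}
Let $M=m+3\ge4$, and let $h(\cdot)$ be the common height function. We claim that, for every integer $k$,
\begin{equation}\label{eq:unity}
\sum_{\ell\in\mathbb{Z}}h(k+\ell M)\le M .
\end{equation}
We may take $1\le k\le M$, so that terms with $\ell<0$ vanish. The terms $\ell=0,1$ satisfy
\[
2^{h(k)+h(k+M)}\le2^{\min(k,M-2)}\big(1+0.54\cdot2^{M-k}\big).
\]
This is at most $0.79\cdot2^M$, and at most $0.665\cdot2^M$ when $k=1$. The remaining terms satisfy
\[
\prod_{\ell\ge2}2^{h(k+\ell M)}\le\exp\big(0.54\cdot\tfrac{16}{15}\cdot2^{-k}\big).
\]
This is below $1.16$ for $k\ge2$ and below $1.34$ for $k=1$. In either case the product of the two bounds is less than $2^M$, which proves~\eqref{eq:unity}.

Add~\eqref{eq:columns} over $j=0,M,\dots,(s-1)M$. By~\eqref{eq:unity},
\[
NM\ge n\big(sq-\tfrac12s(s-1)M\big).
\]
Dividing by $ns$ and minimizing over $s$ gives $q\le MP(\lambda)$.

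\head{Part (c).}
Consider a lane with widths $m\le m'$, and put $W=m+m'+6$. For $k\le W-2$ we have $h(k)\le\min(k_+,m+1,W-k)$. These terms sum to at most $(m+1)(m'+5)$. The terms with $k\ge W-1$ sum to at most $0.54\cdot4\log e<4$. Hence
\[
\sum_kh(k)\le(m+1)(m'+5)+4\le(m+3)(m'+3).
\]
Add~\eqref{eq:columns} over $0\le j<q$, and use $\sum_{j\ge0}(q-j)_+\ge(q_+)^2/2$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:construct}}\label{sec:p2}
Put $\mu=m-3\ge2$. We first show how $J$ spare lanes, each carrying $g$ bits, recover $\theta$ tail bits from each of $r$ numbers.

\begin{lemma}\label{lem:pack}
Let $r\ge1$ and $J,g,\theta\ge0$ be integers with $J\le r$, $g\le\mu$, and $r\theta\le Jg$. Put $\tau=g+\theta-\mu$. Let $X,Y\in\mathbb{R}^r$ satisfy $\|X\|_\infty\le2^\mu$ and $\|Y\|_\infty\le2^{\mu+1}$. There are $a\in\mathbb{Z}^r$ and $c\in\mathbb{Z}^J$ depending only on $X$, and $c'\in\mathbb{Z}^J$ depending only on $Y$, such that
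\[
\big|\ip{a}{Y}+2^{-\tau}\ip{c}{c'}-\ip{X}{Y}\big|\le3r\,2^{\mu-\theta}.
\]
Moreover, $\|a\|_\infty\le2^{\mu+1}$ and $\|c\|_\infty,\|c'\|_\infty\le2^{\mu+2}$.
\end{lemma}
\begin{IEEEproof}
If $\theta=0$, round $X$ to obtain $a$ and take $c=c'=0$. Otherwise $1\le\theta\le g$.

\emph{Layout.} Each $c_j$ will lie in $[0,2^g)$. List the bit positions of $c_1,\dots,c_J$ in order, starting each word at its least significant bit. Cut the first $r\theta$ positions into $r$ consecutive fields of length $\theta$, and set the unused bits to zero. Define a fixed $r\times J$ matrix $T$ as follows.
\begin{itemize}
\item If field $\ell$ lies inside $c_j$ and starts at bit $o$, set $(Tc)_\ell=c_j/2^{o+\theta}$.
\item If field $\ell$ is split between the top $\theta-t$ bits of $c_j$ and the bottom $t$ bits of $c_{j+1}$, set $(Tc)_\ell=c_j/2^g+c_{j+1}/2^\theta$.
\end{itemize}
The nonzero entries of a column of $T$ have the form $2^{-\theta-o}$ with distinct integers $o\ge0$. Here a split field contributes $o=0$ at the bottom of a word and $o=g-\theta$ at the top. Every column sum is therefore less than $2^{1-\theta}$. Also, $0\le(Tc)_\ell\le2^{g-\theta}+1$.

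\emph{Choice of $c$.} We arrange that, for every $\ell$,
\begin{equation}\label{eq:cong}
\lfloor2^\theta(Tc)_\ell\rfloor\equiv\lfloor2^\theta X_\ell\rfloor\pmod{2^\theta}.
\end{equation}
For an unsplit field, write the required residue into its bits. For a split field, the left side is $\lfloor c_j/2^{g-\theta}\rfloor+c_{j+1}$. We treat the split fields in two passes.

In the first pass, take $j$ in increasing order. Choose the bottom $t$ bits of $c_{j+1}$ to make~\eqref{eq:cong} hold modulo $2^t$. The only other bits involved lie below the top $\theta-t$ bits of $c_j$, and they are already fixed.

In the second pass, take $j$ in decreasing order. Now $c_{j+1}$ is completely fixed. The top $\theta-t$ bits of $c_j$ can add any multiple of $2^t$ modulo $2^\theta$, so we choose them to make~\eqref{eq:cong} hold. This changes no bit on which an earlier congruence depends.

\emph{Choice of $a$ and $c'$.} By~\eqref{eq:cong}, there is an integer vector $a$ with $\|a+Tc-X\|_\infty<2^{-\theta}$. Its entries are at most $2^\mu+2^{\mu-1}+\frac32\le2^{\mu+1}$ in magnitude. Let $c'$ be $2^\tau T^{\top}Y$ rounded to the nearest integer vector. The bound on column sums gives $\|c'\|_\infty\le2^{g+2}$. The error equals
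\[
\ip{a+Tc-X}{Y}+2^{-\tau}\ip{c}{c'-2^\tau T^\top Y}.
\]
Its magnitude is at most $(2r+J/2)\,2^{\mu-\theta}$.
\end{IEEEproof}

\head{Slicing.}
Write $P(\lambda)=s+\kappa$ with an integer $s\ge1$ and $0\le\kappa\le1$. Then $\kappa n_0$ is an integer. Encode a zero vector by zero mantissas. Otherwise divide $x$ by $2^{\lceil\log\|x\|_\infty\rceil}$, and likewise $y$. These are the shared exponents, and we may now assume $x,y\in[-1,1]^{n_0}$.

Let $L=2^\mu$ and $X_0=Lx$. Recursively, let $x_i$ be the vector $X_i$ rounded to the nearest integer vector, and let $X_{i+1}=L(X_i-x_i)$. Define $Y_j$ and $y_j$ in the same way. All entries of these vectors have magnitude at most $L$. For every $t\ge0$,
\[
X_0=\sum_{i<t}L^{-i}x_i+L^{-t}X_t,
\]
and likewise for $Y_0$. Expand $Y_0$ with $t=s-1$. In the term containing $y_j$, expand $X_0$ with $t=s-1-j$. This gives the exact identity
\begin{equation}\label{eq:split}
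L^2\ip{x}{y}=\sum_{i+j\le s-2}L^{-i-j}\ip{x_i}{y_j}+L^{1-s}\ip{X}{Y},
\end{equation}
where
\[
X=(X_{s-1},\dots,X_1,X_0),\quad Y=(y_0,\dots,y_{s-2},Y_{s-1}).
\]
The sum in~\eqref{eq:split} is computed exactly by $n_0s(s-1)/2$ lanes. Only the last $n_0$ entries of $Y$ can fail to be integers.

\head{Packing.}
Take $g=\mu$ and $\theta=\lfloor\kappa\mu\rfloor$. Apply Lemma~\ref{lem:pack} to $(X,Y)$ with $r=sn_0$ and $J=\kappa sn_0$. This replaces $X$ by an integer vector $a$. Let $a^*$ consist of its last $n_0$ entries.

Apply the lemma again to the pair $(Y_{s-1},a^*)$, with $r=n_0$ and $J=\kappa n_0$. This replaces $Y_{s-1}$ by an integer vector. Every product now has one integer factor determined by $x$ and one determined by $y$. Both have magnitude at most $2^{\mu+2}<2^m$, and the weight of the product is a fixed power of two. By~\eqref{eq:Ppieces}, the number of lanes is
\[
n_0\big(\tfrac12s(s-1)+s+\kappa(s+1)\big)=\lambda n_0 .
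\]

The two applications change $\ip{X}{Y}$ by at most $3(s+1)n_0\,2^{\mu-\theta}$. Undoing the normalization and using $s+1\le2\lambda$, we obtain
\begin{equation}\label{eq:raw}
|D-\ip{x}{y}|\le24\lambda n_0\,2^{-s\mu-\theta}\|x\|_\infty\|y\|_\infty .
\end{equation}
Since $\theta>\kappa\mu-1$, this proves~\eqref{eq:pointwise}.

\head{Many Blocks.}
Make the first encoder odd: if the first nonzero entry of a block $x$ is negative, encode $-x$ and negate the mantissas. This preserves~\eqref{eq:pointwise}. On Gaussian inputs the block errors are now independent and have mean zero, so their mean squares add. Each block has $\E\|x\|_\infty^2\le n_0$, and summing over $n/n_0$ blocks gives~\eqref{eq:achieved}.

The distribution of a shared exponent depends only on $n_0$ and has exponentially decaying tails. Its entropy is therefore finite, which bounds $\rho$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:range}}
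For $1\le\lambda\le3$ we have $P(\lambda)=(\lambda+1)/2$.

\head{Construction.}
Use Section~\ref{sec:p2} with $n_0=n$, $s=1$, and $\kappa=(\lambda-1)/2$, but take
\[
\theta=\Big\lfloor\min\Big\{\kappa\mu,\frac{\kappa(\mu+S)}{1+\kappa}\Big\}\Big\rfloor,\quad g=\min\{\mu,\mu+S-\theta\}.
\]
Then $\theta\le\kappa g$, so Lemma~\ref{lem:pack} applies. The spare lanes are shifted by $\tau=\min(\theta,S)\le S$ relative to the main lanes. Since $\mu+\theta>F(\mu)-1$, inequality~\eqref{eq:raw} and $\E\|x\|_\infty^2\le n$ give the stated precision.

\head{Limit.}
Let $M=m+3$. As $p\le q+\rho+5$, it suffices to prove $q\le F(M)+3$. Theorem~\ref{thm:limit}(b) gives $q\le(\lambda+1)M/2$, which settles the case $S\ge(\lambda-1)M/2$. Also $F(M)\ge M$. We may therefore assume $S<M$ and $q>M+3$.

Put $\Delta=2M-q\ge0$. We will show that
\begin{equation}\label{eq:goal}
q\le(\lambda-1)S+\lambda\Delta+\lambda^2 .
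\end{equation}
Substituting for $\Delta$ then finishes the proof, because $\lambda^2/(\lambda+1)<3$.

Take the $k_i$ from Theorem~\ref{thm:limit}(a). Let $K=\max_ik_i$ and $d_i=K-k_i\in[0,S]$, and let $\bar d$ be the mean of the $d_i$. By~\eqref{eq:height},
\[
h(k)\le\min\{k_+,\ (2M-k)_++1\}.
\]
We use three columns of~\eqref{eq:columns}. At $j=(2M-K+S)_+$ every height is at most $1$, so $q-j\le\lambda$. Since $q>\lambda$, this forces $j>0$, and hence
\begin{equation}\label{eq:c1}
K\le S+\Delta+\lambda .
\end{equation}
In particular, $2M-K\ge q-S-\lambda>0$. The column $j=2M-K$ gives
\begin{equation}\label{eq:c2}
K-\Delta\le\lambda(\bar d+1).
\end{equation}
The column $j=0$ gives
\begin{equation}\label{eq:c3}
q\le\frac1n\sum_i(K-d_i)_+ ,
\end{equation}
which also shows that $K>0$.

Suppose that $K\ge S$. Then~\eqref{eq:c3} reads $q\le\lambda(K-\bar d)$. Adding~\eqref{eq:c2} yields $q\le(\lambda-1)K+\Delta+\lambda$, and~\eqref{eq:c1} gives~\eqref{eq:goal}.

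Suppose instead that $K<S$. Then $(K-d)_+\le K(1-d/S)$ for $0\le d\le S$. Combining~\eqref{eq:c3} and~\eqref{eq:c2} gives
\[
qS/K+K\le\lambda S+\Delta+\lambda .
\]
Since $K<S<q$, we have $(q-K)(S-K)\ge0$, so the left side is at least $q+S$. Thus $q\le(\lambda-1)S+\Delta+\lambda$, which again implies~\eqref{eq:goal}. \hfill$\blacksquare$

\end{document}
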